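# Gibbs-type models for sample-based designs: a classification under random placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gibbs-type species sampling models and Gibbs-type feature models, the prediction of unseen species depends only on the sample size and the number of species observed. Both classes belong to one scheme, random placement, in which each sampling unit contains an unrecorded number of specimens drawn independently from a community. We determine all random placement models with infinitely many species that have this predictive property, allowing an arbitrary joint prior on the abundances and on the law of the number of specimens. That law must be binomial, Poisson or negative binomial, with nonrandom dispersion. The Poisson case gives the mixed Poisson feature models. In the other cases the abundances must come from a tilted power-law process or from a Gibbs-type partition. The negative binomial case yields a new family with positively correlated features, for which we obtain the posterior, the law of the number of unseen features and the $\alpha$-diversity. A parallel classification holds for finitely many species when the sampling design is nonrandom and the prior satisfies a positive-density condition.

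## 1 Introduction

Bayesian nonparametric prediction of unseen species relies largely on two classes of priors. When specimens are observed one at a time, the standard class is that of Gibbs-type partitions (Gnedin and Pitman, 2005), whose predictive theory is due to Lijoi et al. (2007). When each observation is a list of species, or features, Battiston et al. (2018) identified the models in product form, and Ghilotti et al. (2024) developed their Bayesian analysis. The latter authors describe many parallels between the two classes, while noting that they refer to different sampling designs. The central parallel is that the number $K_n$ of species seen in $n$ observations is sufficient for predicting the number of new ones.

Within each design this property is understood. Among species sampling models it characterizes Gibbs-type priors (De Blasi et al., 2015; see also Bacallado et al., 2017). Among models with conditionally independent features it characterizes mixed Poisson and mixed binomial processes (Beraha et al., 2025, Theorem 4; see also Camerlenghi and Favaro, 2021). These are the results closest to ours. Each fixes the likelihood: a sampling unit holds exactly one specimen in the first case, and a Poisson number in the second.

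Neither assumption need hold in the field. Traps, plots and sequencing runs vary in yield, and this variation makes the presences of different species dependent. Models for such dependence include those of Williamson et al. (2013), Crane and Dempsey (2018) and Stolf and Dunson (2025). Eriksson (2026) gives frequentist predictions for dependent features in units of bounded size, and Stolf et al. (2026) treat several sites and imperfect detection while keeping conditional independence. To our knowledge, it was not known which laws for the number of specimens are compatible with the sufficiency of $K_n$.

In this paper we classify the likelihood and the prior together. We assume that the specimens in a unit are independent draws from the community, and we let the law of their number be arbitrary, random and dependent on the abundances. With infinitely many species, $K_n$ is sufficient exactly for an explicit list of models indexed by a dispersion parameter $\kappa$ (Theorem 1). Gibbs-type partitions occur at $\kappa=-1$ and Gibbs-type feature models at $\kappa=0$. The values $\kappa>0$ give a family that appears to be new. For this family we derive (i) the posterior, (ii) the $\alpha$-diversity and (iii) the law of the number of unseen features. With finitely many species the classification is false without further assumptions, and we prove it for nonrandom designs under a positive-density condition (Theorem 4).

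Section 2 introduces the models and Section 3 states the classification. Section 4 studies the new family, and Section 5 considers finite richness. A discussion follows, and all proofs are in the supplementary material.

## 2 Random placement models

### 2.1 Preliminary concepts

A community consists of $N\le\infty$ features with relative abundances $p_j>0$, where $\sum_jp_j=1$. We write $p(A)=\sum_{j\in A}p_j$. Let $G$ be a probability generating function with $G(0)<1$; no moment condition is imposed. A sampling unit contains a number of specimens with generating function $G$, and the specimens are independent draws from $p$. Only the set $Z_i$ of features present in unit $i$ is recorded. Thus, given $(p,G)$, the $Z_i$ are i.i.d. with

$$
\mathbb P(Z_i\subseteq A\mid p,G)=G(p(A)). \tag{1}
$$

A *random placement model* is (1) together with an arbitrary joint prior for $(p,G)$. The name is taken from ecology (Coleman, 1981).

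The choice $G(z)=z$ gives the proper species sampling models. If $G$ is Poisson with random mean $T$, the features are conditionally independent, with probabilities $q_j=1-e^{-Tp_j}$. This gives the feature frequency models of Broderick et al. (2013) with all $q_j<1$. If feature $j$ is present with probability $1-e^{-E_iw_j}$, where the $E_i$ are i.i.d. unobserved efforts, then $G$ is mixed Poisson. Overlooking specimens independently, with feature-specific probabilities, only changes $(p,G)$.

### 2.2 Predictive sufficiency of the number of features

The data $F_n$ consist of the incidence matrix of $Z_1,\dots,Z_n$, up to the order of its $K_n$ nonzero columns. Let $Y_{n+1}=K_{n+1}-K_n$ and $K_m^{(n)}=K_{n+m}-K_n$. We study the following property.

> **(S)** For every $n\ge1$, the conditional law of $Y_{n+1}$ given $F_n$ is a function of $K_n$.

By induction, (S) extends to the whole sequence $(K_m^{(n)})_{m\ge1}$. It imposes no product form and no condition on how old features are re-observed.

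### 2.3 Three count laws and a reference measure

Let $\mathcal K=\{-1,-1/2,-1/3,\dots\}\cup[0,\infty)$. For $\kappa\in\mathcal K$, put $c_\kappa=1/|\kappa|$ if $\kappa<0$ and $c_\kappa=\infty$ otherwise. For finite $t\in[0,c_\kappa]$ define

$$
\psi_\kappa(t)=(1+\kappa t)^{-1/\kappa},\qquad \psi_0(t)=e^{-t}.
$$

The generating function

$$
G(z)=\psi_\kappa\{T(1-z)\} \tag{2}
$$

has mean $T$ and variance $T+\kappa T^2$. It is binomial with $d$ trials if $\kappa=-1/d$, Poisson if $\kappa=0$, and negative binomial if $\kappa>0$. Under (2), the model is specified by the point process $\xi=\sum_j\delta_{w_j}$ of the *weights* $w_j=Tp_j$, whose sum is $T=T(\xi)$. We will use the identity

$$
\psi_\kappa(t+x)=\psi_\kappa(t)\,\psi_\kappa\{x/(1+\kappa t)\},\qquad t<c_\kappa, \tag{3}
$$

which is familiar from generalized Pareto laws (Balkema and de Haan, 1974) and Clayton copulas (Oakes, 2005).

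For $\alpha<1$ let $\rho_\alpha(dw)=w^{-1-\alpha}dw/\Gamma(1-\alpha)$. For $\alpha\in[0,1)$ and $\gamma>0$, let $\mathcal L_\gamma$ be the measure with density $e^{T}$ with respect to the law of a Poisson process of intensity $\gamma e^{-w}\rho_\alpha(dw)$. For $x>0$,

$$
\int e^{-xT}d\mathcal L_\gamma=e^{-\gamma\phi(x)},\qquad \phi(x)=\frac{x^\alpha-1}{\alpha}, \tag{4}
$$

with $\phi=\log$ when $\alpha=0$. After normalization, $e^{-xT}\mathcal L_\gamma$ is the Poisson law with intensity $\gamma e^{-xw}\rho_\alpha(dw)$. For $\alpha>0$, $\mathcal L_\gamma$ is a multiple of the law of the jumps of a stable subordinator. For $\alpha=0$ it is the $\sigma$-finite measure of Tsilevich et al. (2001).

## 3 Classification of models with infinitely many features

### 3.1 The main result

**Theorem 1 (Classification).** *Consider a random placement model with $N=\infty$ almost surely. Property* (S) *holds if and only if there is a nonrandom $\kappa\in\mathcal K$ such that $G$ has the form* (2) *almost surely and one of the following holds.*

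*(i) $\kappa=0$, and $\xi$ is a mixed Poisson process with intensity $\gamma\rho$. Here $\gamma>0$ is random, and $\rho$ is a nonrandom infinite measure with $\int(1\wedge w)\rho(dw)<\infty$.*

*(ii) $\kappa\ne0$, and for some $\alpha\in[0,1)$, $\theta\in\mathbb R$ and measure $\pi$ on $(0,\infty)$, the law of $\xi$ is*

$$
\psi_\kappa(T)^{\theta}\,\mathbf 1\{T<c_\kappa\}\int_0^\infty\mathcal L_\gamma(d\xi)\,\pi(d\gamma). \tag{5}
$$

*(iii) $\kappa=-1/d$, $G(z)=z^d$, and $p$ is the sequence of frequencies of a Gibbs-type partition with parameter $\alpha\in[0,1)$.*

Under $\mathcal L_\gamma$, the sum $T$ has a density proportional to a positive stable density if $\alpha>0$, and to $t^{\gamma-1}$ if $\alpha=0$. Hence the component of (5) indexed by $\gamma$ has finite mass exactly when

$$
\theta>\kappa\ \ (\kappa<0),\qquad \theta>-\kappa\alpha\ \ (\kappa>0,\ \alpha>0),\qquad \theta>\kappa\gamma\ \ (\kappa>0,\ \alpha=0).
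$$

Within this range any prior on $\gamma$ is allowed, and $\pi$ is that prior divided by the mass of the component.

Case (i), and case (iii) with $d=1$, are the known classes recalled in the introduction. In case (ii), a power-law process is tilted by a power of $\psi_\kappa(T)$, the probability of an empty unit. This resembles the polynomial tilting of Pitman and Yor (1997). For $\kappa<0$, these models are close relatives of Gibbs-type partitions in which one class of specimens goes unrecorded. For $\kappa>0$, they are of a different kind and are studied in Section 4.

The difficult part of the theorem is the necessity of (2), because $G$ is an infinite-dimensional unknown that no finite set of features identifies. We reveal the features in a uniformly random order. A reflection argument shows that, under (S), the local shape of $G$ is determined by feature counts alone. The shape is then independent of the co-occurrence pattern of any three features, and this forces a differential equation for $G$.

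**Corollary 1.** *Consider a random placement model with $N=\infty$ almost surely. Whatever the prior on the abundances,* (S) *fails in each of the following cases: the effort $E_i$ is neither constant nor gamma distributed; $G$ is negative binomial with a nondegenerate prior on $\kappa$; or $G$ is nonrandom and not of the form $z^d$.*

Lognormal effort and zero-inflated effort are therefore excluded. Theorem 1 also shows where the analogy between features and partitions stops. Sufficiency leaves the intensity $\rho$ free at $\kappa=0$, but forces an index $\alpha$ at every other value of $\kappa$.

### 3.2 Posterior characterization

For $v=(v_1,\dots,v_k)$, let $\Pi_v$ be the law of a random subset of $[k]=\{1,\dots,k\}$ that avoids each $B\subseteq[k]$ with probability $\psi_\kappa(\sum_{l\in B}v_l)$. Fix an order for the columns of $F_n$, breaking ties at random, and let $B_1,\dots,B_n$ be its rows.

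**Theorem 2 (Posterior distribution).** *Assume case (ii) of Theorem 1 and let $K_n=k$. Given $F_n$, the process $\xi'$ of the weights of the unseen features has a law of the form* (5), *with*

$$
\theta\ \text{ replaced by }\ \theta+n+\kappa\alpha k,\qquad \pi(d\gamma)\ \text{ replaced by a multiple of }\ \gamma^k\pi(d\gamma). \tag{6}
$$

*The weights of the observed features are $\{1+\kappa T(\xi')\}v_l$, where $v$ is independent of $(\gamma,\xi')$ and has density proportional to*

$$
\psi_\kappa(v_1+\dots+v_k)^\theta\prod_{l=1}^kv_l^{-1-\alpha}\prod_{i=1}^n\Pi_v(B_i),\qquad v_1+\dots+v_k<c_\kappa .
$$

At $\kappa=-1$, the update (6) contains the quantity $n-\alpha k$ that governs Gibbs-type partitions. For $\kappa>0$ the number of observed features enters with the opposite sign.

### 3.3 Asymptotic behavior and $\alpha$-diversity

**Proposition 1 ($\alpha$-diversity).** *In case (ii) of Theorem 1, almost surely, $K_n/n^\alpha\to\gamma/\alpha$ if $\alpha\in(0,1)$, and $K_n/\log n\to\gamma$ if $\alpha=0$.*

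The mixing variable in (5) is thus, up to a constant, the $\alpha$-diversity in the sense of Pitman (2003) and Ghilotti et al. (2024).

## 4 Models with gamma-distributed sampling effort

Let $\kappa>0$. Then feature $j$ is present in unit $i$ with probability $1-e^{-E_iw_j}$, where $E_i$ is gamma distributed with mean $1$ and variance $\kappa$. The features are positively correlated given the weights. For two features whose weights tend to zero, the probability of joint presence is asymptotically $1+\kappa$ times the product of the marginal probabilities.

Put $s_{n,k}=(\theta+n)/\kappa+\alpha k$, which is positive when $k\ge1$ or $\theta+n>0$, and define

$$
V_{n,k}=\kappa^{-n/\kappa}\int_0^\infty\!\!\int_0^\infty\gamma^kx^{s_{n,k}-1}e^{-x/\kappa-\gamma\phi(x)}\,dx\,\pi(d\gamma).
$$

**Theorem 3 (Number of unseen features).** *Assume case (ii) of Theorem 1 with $\kappa>0$. If $K_n=k$ and $s_{n,k}>0$, then for $m\ge1$ and $y\ge0$,*

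$$
\mathbb P(K_m^{(n)}=y\mid F_n)=\frac{V_{n+m,k+y}}{V_{n,k}}\,\frac1{y!\,\Gamma(m/\kappa)}\int_0^1\{-\phi(b)\}^y\,b^{s_{n,k}-1}(1-b)^{m/\kappa-1}\,db .
$$

Two choices of $\pi$ make this formula elementary. Negative binomial laws are parametrized by size and mean, and gamma laws by shape and rate.

**Proposition 2.** *Under the assumptions of Theorem 3, the following hold.*

*(i) Let $\alpha\in(0,1)$ and $\pi(d\gamma)\propto\gamma^{\nu-1}e^{-\gamma/\alpha}d\gamma$, where $0<\nu<\theta/(\kappa\alpha)$. Put $b_n=(\theta+n)/\kappa-\nu\alpha$. Then, given $F_n$,*

$$
K_m^{(n)}\mid B\sim\mathrm{NegBinomial}\big(\nu+k,\ (\nu+k)(B^{-\alpha}-1)\big),\qquad B\sim\mathrm{Beta}(b_n,m/\kappa).
$$

*The posterior law of the $\alpha$-diversity is that of $HX^{-\alpha}$, where $H\sim\mathrm{Gamma}(\nu+k,1)$ and $X\sim\mathrm{Gamma}(b_n,1/\kappa)$ are independent.*

*(ii) Let $\alpha=0$ and let $\gamma<\theta/\kappa$ be fixed. Then, given $F_n$,*

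$$
K_m^{(n)}\mid B\sim\mathrm{Poisson}(-\gamma\log B),\qquad B\sim\mathrm{Beta}\big((\theta+n)/\kappa-\gamma,\ m/\kappa\big).
$$

Part (i) is the counterpart of the gamma mixture of Indian buffet processes of Ghilotti et al. (2024). In their model, with $n$, $m$ and the hyperparameters fixed, the predictive variance grows linearly in $k$. Here it includes the term $(\nu+k)^2\operatorname{Var}(B^{-\alpha})$. Variation in effort affects all features at once, so it does not average out in a rich community.

## 5 Models with finitely many features

When $N<\infty$, formula (1) involves only finitely many values of $G$, and (S) no longer implies (2). For example, a fixed number of equally abundant features satisfies (S) with any nonrandom $G$. We therefore make two assumptions.

**(A1)** $G(z)=\psi\{T(1-z)\}$ with $T<c$ almost surely. Here $c\le\infty$, and $\psi$ is a nonrandom function on $[0,c)$ such that $\psi'(0+)=-1$ and $z\mapsto\psi\{t(1-z)\}$ is a probability generating function for every $t<c$.

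**(A2)** For some $m\ge3$ with $\mathbb P(N=m)>0$, the randomly ordered weights $w_j=Tp_j$ have, given $N=m$, a density that is positive on $(0,\delta)^m$ for some $\delta>0$.

Assumption (A1) covers every known effort distribution with mean one.

**Theorem 4 (Finite richness).** *Consider a random placement model with $N<\infty$ almost surely that satisfies* (A1) *and* (A2). *Property* (S) *holds if and only if $\psi=\psi_\kappa$ on $[0,c)$ for some $\kappa\in\mathcal K$ and one of the following holds.*

*(i) $\kappa=0$ and, given $N$, the weights are i.i.d. from a law that does not depend on $N$.*

*(ii) $\kappa\neq0$ and there are $\alpha<0$ and $\theta\in\mathbb R$ such that, given $N$, the weights have density proportional to $\psi_\kappa(T)^\theta\mathbf 1\{T<c_\kappa\}\prod_{j\le N}w_j^{-1-\alpha}$.*

As in the two classical families, $\alpha<0$ corresponds to mixtures over the richness.

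**Proposition 3 (Posterior of the richness).** *In case (ii) of Theorem 4 with $\kappa>0$, necessarily $N<\theta/(\kappa|\alpha|)$. If $K_n=k$, then for $k\le m<\theta/(\kappa|\alpha|)$,*

$$
\mathbb P(N=m\mid F_n)\propto\mathbb P(N=m)\,\frac{m!}{(m-k)!}\,\frac{\Gamma\{(\theta+n)/\kappa+\alpha m\}}{\Gamma(\theta/\kappa+\alpha m)} .
$$

## 6 Discussion

Under random placement with infinitely many species, one predictive requirement produces Gibbs-type partitions, mixed Poisson feature models and the family (5), and nothing else. An analyst who allows for variable effort and wants to extrapolate from $K_n$ alone must use gamma effort and the prior (5). A prior on $\kappa$ destroys sufficiency, although the formulas of Section 4 remain valid conditionally on $\kappa$.

We have not classified all exchangeable feature allocations that satisfy (S), and further examples exist outside random placement. The union of two independent copies of the model in Proposition 2(ii) satisfies (S), because its $Y_{n+1}$ is independent of the past. It is not in the list of Theorem 1, since its rare pairs have two different limiting co-occurrence ratios, $1$ and $1+\kappa$. Models with several latent sources of effort are thus a natural next case. Finite richness with a random design also remains open.

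---

# Supplementary material

## Organization of the supplementary material

Section S1 turns (S) into an independence statement. Section S2 derives the form of $G$, and Section S3 develops the tools that determine the law of the weights. Section S4 proves the results of Section 3, and Section S5 those of Sections 4 and 5.

## S1 A factorization

Throughout, $a=(a_1,\dots,a_k)$ ranges over ordered tuples of $k\geq1$ distinct features, regarded as sets when convenient. For a nonempty set $A$, let $P_A$ be the law of a unit given $(p,G)$ and given that the unit is contained in $A$. The *table* $\Pi_a$ is $P_a$ viewed as a law on subsets of $[k]$. Every singleton has positive probability, because $G(p_j)>G(0)$.

Give the features i.i.d. uniform marks $u_j\in(0,1)$, independent of everything else, and put

$$
A_t=\{j:u_j\le t\},\qquad R_a(t)=G\{p(a\cup A_t)\},\qquad 0\le t\le1.
$$

Note that $R_a(0)>0$. Let $\Omega_k$ be the event that $Z_1,\dots,Z_k$ are distinct singletons, and let $\mathbb P_k=\mathbb P(\cdot\mid\Omega_k)$. Under $\mathbb P_k$, the symbol $a$ denotes the random tuple with $Z_i=\{a_i\}$.

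**Lemma S1.** *Assume* (S) *and $\mathbb P(N\ge k)>0$. Then $\Pi_a$ and $R_a$ are independent under $\mathbb P_k$. Moreover, there are $\sigma$-finite measures $M_k$ and $Q_k$ such that, for all measurable $\varphi\ge0$,*

$$
\mathbb E\sum_a\varphi(\Pi_a,R_a)=\iint\varphi\,dM_k\,dQ_k. \tag{S1}
$$

*Proof.* Fix $B_1,\dots,B_n\subseteq[k]$ and put $h(\Pi)=\prod_i\Pi(B_i)$. Let $E\subseteq\Omega_k$ be the event that $Z_{k+i}=\{a_l:l\in B_i\}$ for all $i\le n$. It is determined by $F_{k+n}$ and implies $K_{k+n}=k$.

Fix $0\le t_1\le\dots\le t_m\le1$ and put $\Psi(R)=\prod_iR(t_i)$. On $E$, the inclusions $Z_{k+n+i}\subseteq a\cup A_{t_i}$, $i\le m$, all hold exactly when every feature first seen in unit $k+n+i$ has mark at most $t_i$, for each $i$. Compute the probability of $E$ and these inclusions by conditioning either on $(p,G)$ and the marks, or on the units. This gives

$$
\mathbb E_k[h(\Pi_a)R_a(0)^n\Psi(R_a)]=\mathbb E_k\Big[\mathbf 1_E\prod_it_i^{Y_{k+n+i}}\Big]=C\,\mathbb E_k[h(\Pi_a)R_a(0)^n].
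$$

By (S), the constant $C$ does not depend on the $B_i$. Summing over all the $B_i$ replaces $h$ by $1$ and identifies $C$. Consequently

$$
\mathbb E_k[\{h(\Pi_a)-\bar h\}R_a(0)^n\Psi(R_a)]=0,\qquad \bar h=\frac{\mathbb E_k[h(\Pi_a)R_a(0)^n]}{\mathbb E_k[R_a(0)^n]}.
$$

The functions $\Psi$ span an algebra of bounded functions that generates the $\sigma$-field of $R_a$. Since $R_a(0)>0$, the monotone class theorem gives $\mathbb E_k[h(\Pi_a)\mid R_a]=\bar h$. The monomials $h$ determine a law on the compact set of tables, so independence follows.

The $\mathbb P_k$-law of $(\Pi_a,R_a)$ is the measure on the left of (S1) weighted by $R(0)^k\prod_l\Pi(\{l\})/\mathbb P(\Omega_k)$. This weight is strictly positive and of product form. Dividing by it gives (S1). ∎

## S2 The law of the number of specimens

**Proposition S1.** *If $N=\infty$ almost surely and* (S) *holds, then* (2) *holds almost surely for a nonrandom $\kappa\in\mathcal K$.*

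For $u\in(0,1)$, define the *shape* of $G$ at $u$ as the sequence $\sigma(u)=(\sigma_i(u))_{i\ge2}$, where

$$
\sigma_i(u)=\frac{G^{(i)}(u)\,G(u)^{i-1}}{G'(u)^i}.
$$

Put $g_\sigma(y)=1+y+\sum_{i\ge2}\sigma_iy^i/i!$ and, for $z\geq1$, $h_\sigma(z)=\sup\{y\ge0:g_\sigma(y)\le z\}$. The series has a positive radius of convergence, and Taylor's formula gives

$$
h_{\sigma(u)}\{G(u+x)/G(u)\}=x\,G'(u)/G(u),\qquad 0\le x\le1-u. \tag{S2}
$$

If $u=p(A)\in(0,1)$ and $j_1,\dots,j_i\in A$ are distinct, inclusion–exclusion gives

$$
P_A(j_1,\dots,j_i\in Z)=\frac1{G(u)}\int_0^{p_{j_1}}\!\!\cdots\int_0^{p_{j_i}}G^{(i)}(u-x_1-\dots-x_i)\,dx. \tag{S3}
$$

*Proof of Proposition S1.* We work under $\mathbb P_3$.

**Step 1: an auxiliary sample.** Fix $t\in(0,1)$, and put $A=a\cup A_t$ and $\sigma^t=\sigma(p(A))$. Almost surely both $A$ and its complement are infinite. Given $(p,G)$, $a$ and the marks, draw $Z'_1,Z'_2,\dots$ independently from $P_A$.

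Let $\mathcal G_m$ be generated by the incidence matrix of $Z_1',\dots,Z_m'$, in which the three columns of $a$ are labelled and the other $L_m$ nonzero columns are not. Write $L=(L_m)_{m\ge1}$ and $L_0=0$.

The shape $\sigma^t$ is $\mathcal G_\infty$-measurable, up to null sets. Indeed, each feature of $A$ can be labelled by the first unit in which it occurs alone, and the probabilities in (S3) are limits of empirical frequencies. By (S3), the ratio $P_A(j_1,\dots,j_i\in Z)/\prod_lP_A(j_l\in Z)$ tends to $\sigma_i^t$ as the labels tend to infinity.

**Step 2: the path above $t$.** Let $U_s=R_a(s)/R_a(t)$ for $s\in[t,1]$. We show that the conditional law $Q$ of $U$ given $\mathcal G_\infty$ is a function of $L$.

Let $F$ be a possible value of the $m$-row matrix, with $l$ unlabelled columns, and fix an order for them. We sum over the $l$-tuples $b$ of features that can occupy these columns, and write $ab$ for the concatenated tuple. The marks of $b$ must be at most $t$. This event has probability $t^l$ and is independent of $(\Pi_{ab},R_{ab})$. On it, $R_a=R_{ab}$ on $[t,1]$.

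The three initial singletons have probabilities $R_{ab}(0)\Pi_{ab}(\{i\})$. A row $B$ of $F$ has probability $R_{ab}(0)\Pi_{ab}(B)/R_{ab}(t)$. Therefore (S1) gives, for bounded $H\ge0$,

$$
\mathbb E_3[H(U);F]=C_F\int R(0)^{3+m}R(t)^{-m}H\{R(\cdot)/R(t)\}\,Q_{3+l}(dR),
$$

where $C_F$ does not depend on $H$. Dividing by the case $H=1$ shows that $\mathbb E_3[H(U)\mid\mathcal G_m]$ is a function of $L_m$. The claim follows from martingale convergence, applied to a countable determining family of functions $H$.

**Step 3: the law $Q$ determines the shape.** Fix $s\in(t,1]$ and let $\bar s=(t+s)/2$. Given $(p,G)$, $a$, $A$ and the auxiliary sample, the marks outside $A$ are i.i.d. uniform on $(t,1)$. Let $X_s=p(A_s\setminus A)$. Reflecting the marks in $(t,s)$ about $\bar s$ preserves their law, fixes $X_s$, and sends $X_{\bar s}$ to $X_s-X_{\bar s}$.

By (S2), $X_{\bar s}/X_s=h_{\sigma^t}(U_{\bar s})/h_{\sigma^t}(U_s)$. Since $\sigma^t$ is $\mathcal G_\infty$-measurable, it follows that almost surely $\sigma=\sigma^t$ satisfies

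$$
\int\Big\{\frac{h_\sigma(U_{\bar s})}{h_\sigma(U_s)}-\frac12\Big\}\mathbf 1\{U_s<1+\varepsilon\}\,Q(dU)=0 \tag{S4}
$$

for all rational $s\in(t,1]$ and $\varepsilon>0$. Moreover, $Q$-almost surely, $1<U_{\bar s}<U_s$ for these $s$, and $U_s\to1$ as $s\downarrow t$.

Such a law $Q$ satisfies (S4) for at most one shape. Suppose that it does so for $\sigma\ne\tilde\sigma$. The function $\zeta=h_{\tilde\sigma}\circ g_\sigma$ extends analytically to a neighborhood of $0$, with $\zeta(0)=0$ and $\zeta'(0)=1$, and it is not the identity. Thus $\zeta(y)/y$ is strictly monotone for small $y>0$. For small $\varepsilon$, the difference

$$
\frac{h_{\tilde\sigma}(U_{\bar s})}{h_{\tilde\sigma}(U_s)}-\frac{h_\sigma(U_{\bar s})}{h_\sigma(U_s)}
$$

is then nonzero and of constant sign on $\{U_s<1+\varepsilon\}$. This event has positive $Q$-probability for $s$ close to $t$, which contradicts (S4).

Given $L$, the law $Q$ is fixed by Step 2, so the conditional law of $\sigma^t$ is a point mass. Hence $\sigma^t$ is almost surely a function of $L$.

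**Step 4: the shape is independent of the table.** Given $(p,G)$, $a$, $A$ and the auxiliary sample, the marks in $A\setminus a$ are i.i.d. uniform on $(0,t)$. The double computation used in Lemma S1 gives, for bounded $h$ and $0<s_1<\dots<s_m<1$,

$$
\mathbb E_3\Big[h(\Pi_a)\prod_{i\le m}s_i^{L_i-L_{i-1}}\Big]=\mathbb E_3\Big[h(\Pi_a)\prod_{i\le m}\frac{R_a(ts_i)}{R_a(t)}\Big].
$$

The right side factorizes by Lemma S1. A power series is determined by its values on an open set, so $L$ is independent of $\Pi_a$. By Step 3, so is $\sigma^t$. Letting $t\downarrow0$ shows that $\sigma(p(a))$ is independent of $\Pi_a$.

**Step 5: a differential equation.** Consider two functions of the table,

$$
e(a)=P_a(a_2\in Z\text{ or }a_3\in Z),\qquad \chi(a)=\frac{P_a(a_2,a_3\in Z)}{P_a(a_2\in Z)\,P_a(a_3\in Z)}.
$$

Write $u=p(a)$, $\sigma=\sigma(u)$, $g=g_\sigma$ and $y_i=p_{a_i}G'(u)/G(u)$. Suppose that $\sigma_i\le i!\,\Lambda^i$ for all $i$. There is $\delta\in(0,1/\Lambda)$, depending only on $\Lambda$, such that $g'\ge1/2$ on $[-\delta,0]$, and $g''$ and $g'''$ are bounded there in terms of $\Lambda$. By analytic continuation, $g(-y)=G\{u-yG(u)/G'(u)\}/G(u)$ for $0\le y\le\min(\delta,y_2+y_3)$. Since $G$ is increasing, $e(a)<\delta/2$ implies $y_2+y_3\le2e(a)$. In that case

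$$
\chi(a)=\frac{\int_0^{y_2}\int_0^{y_3}g''(-x-x')\,dx'\,dx}{\int_0^{y_2}g'(-x)\,dx\,\int_0^{y_3}g'(-x)\,dx}=\sigma_2+O\{e(a)\}, \tag{S5}
$$

where the implied constant depends only on $\Lambda$.

Let $1+\kappa$ be a point in the support of the law of $\sigma_2(p(a))$, and let $\varepsilon>0$. For some $\Lambda$, the event

$$
\{|\sigma_2-1-\kappa|<\varepsilon,\ \ \sigma_i\le i!\,\Lambda^i\text{ for all }i\}
$$

has positive probability. By (S5), there is a nonrandom $\eta>0$ such that this event is disjoint from $\{e(a)<\eta,\ |\chi(a)-1-\kappa|\ge2\varepsilon\}$. The two events are independent by Step 4, so the second is $\mathbb P_3$-null.

Given $(p,G)$, every triple has positive probability of forming the first three units. Hence, under the original prior, almost surely *every* triple with $e(a)<\eta$ satisfies $|\chi(a)-1-\kappa|<2\varepsilon$. Fix $a_1=j$ and let $a_2,a_3\to\infty$. Then $e(a)\to0$, and $\chi(a)\to\sigma_2(p_j)$ by (S3). Since $\varepsilon$ is arbitrary, $\sigma_2(p_j)=1+\kappa$ for all $j$, almost surely.

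The function $GG''-(1+\kappa)G'^2$ is analytic in the unit disc and vanishes at the points $p_j\to0$. It therefore vanishes identically, so $(G/G')'=-\kappa$ on $(0,1)$. This means that $G/G'=C+\kappa(1-z)$ for some $C\ge0$. If $C=0$, then $\kappa>0$ and $\log G$ is unbounded at $1$, which is impossible. Writing $C=1/T$ and integrating gives (2).

If $\kappa<0$, the positivity of $G/G'$ gives $T\le c_\kappa$. The function $(1+\kappa T-\kappa Tz)^{-1/\kappa}$ is a power series with nonnegative coefficients only if $-1/\kappa$ is an integer. Thus $\kappa\in\mathcal K$. ∎

## S3 The law of the weights

In this section (2) holds with a nonrandom $\kappa$, we write $\psi=\psi_\kappa$, and $N$ may be finite or infinite. Put

$$
\xi^a=\sum_{j\notin a}\delta_{w_j},\qquad T^a=T(\xi^a),\qquad v^a=\frac{(w_{a_1},\dots,w_{a_k})}{1+\kappa T^a}.
$$

The denominator is positive because $T^a<T\le c_\kappa$.

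**Lemma S2.** *Property* (S) *holds if and only if, for every $k\geq1$ with $\mathbb P(N\ge k)>0$, there are $\sigma$-finite measures, again denoted $M_k$ and $Q_k$, such that*

$$
\mathbb E\sum_a\varphi(v^a,\xi^a)=\iint\varphi(v,\xi)\,M_k(dv)\,Q_k(d\xi). \tag{S6}
$$

*In that case, given $F_n$ with $k$ columns and rows $B_1,\dots,B_n$, the pair $(v^a,\xi^a)$ of the observed tuple has law proportional to*

$$
\prod_{i}\Pi_v(B_i)\,M_k(dv)\ \otimes\ \psi(T)^n\,Q_k(d\xi). \tag{S7}
$$

*Proof.* By (3), $\Pi_a=\Pi_{v^a}$, and the map $v\mapsto\Pi_v$ is injective. The path $R_a(t)=\psi(\sum_{j\notin a}w_j\mathbf 1\{u_j>t\})$ determines $\xi^a$. Thus (S1) implies (S6).

Conversely, a tuple $a$ produces the given rows with probability $\psi(T^a)^n\prod_i\Pi_{v^a}(B_i)$, so (S6) implies (S7). Given the weights, a future unit avoids a set $B$ of unseen features with probability $\psi(\sum_{j\in B}w_j)$. The law of future discoveries therefore depends only on $\xi^a$, whose posterior depends only on $(n,k)$. When $k=0$ there is only one possible value of $F_n$. ∎

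The next lemma is a $\sigma$-finite version of the characterization of the Dirichlet law by neutrality (Darroch and Ratcliff, 1971). The use of moments is in the spirit of Bobecka and Wesołowski (2007).

**Lemma S3.** *Assume* (S), *$\kappa\neq0$ and $\mathbb P(N\ge2,\ T<c_\kappa)>0$. Then either $M_1$ and $M_2$ are each concentrated at one point, or*

$$
M_1(dv)\propto\psi(v)^\theta\,\mathbf 1\{v<c_\kappa\}\,\rho_\alpha(dv)\quad\text{for some }\alpha<1,\ \theta\in\mathbb R. \tag{S8}
$$

*Proof.* For a pair $a$ with $v^a=(v_1,v_2)$, the one-element tuple $(a_1)$ has $v^{(a_1)}=v_1/(1+\kappa v_2)$. Choose $\omega>0$ with $\int\omega\,dQ_2=1$. For $\varphi_2\ge0$, the sum $\sum_{a_2\ne a_1}\varphi_2(v_2)\omega(\xi^a)$ is a function of $\xi^{(a_1)}$. Applying (S6) with $k=1$ and with $k=2$ therefore gives

$$
\int\varphi_1\Big(\frac{v_1}{1+\kappa v_2}\Big)\varphi_2(v_2)\,dM_2=C(\varphi_2)\int\varphi_1\,dM_1, \tag{S9}
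$$

where $C(\varphi_2)$ does not depend on $\varphi_1$. The measure $M_2$ is also symmetric.

Put $x_i=|\kappa|v_i$ and

$$
(z_0,z_1,z_2)=\begin{cases}(1,x_1,x_2)/(1+x_1+x_2),&\kappa>0,\\(1-x_1-x_2,\ x_1,\ x_2),&\kappa<0.\end{cases}
$$

In both cases, (S9) and symmetry say that $M_2$ is a product measure in the coordinates $z_1$ and $b=z_2/(1-z_1)$.

If $\kappa>0$, then $\sum_az_1z_2\le1$. If $\kappa<0$, then $\sum_a(1+\kappa T^a)^2z_1z_2\le1$. By (S6), the moments

$$
\mu(i,j,l)=\int z_1^iz_2^jz_0^l\,dM_2,\qquad i,j\ge1,\ l\ge0,
$$

are therefore finite. They are positive because $M_2(z_0>0)>0$. Since $z_1^iz_2^jz_0^l=z_1^i(1-z_1)^{j+l}\,b^j(1-b)^l$, they factorize as $\mu(i,j,l)=A(i,j+l)B(j,l)$.

It follows that $r(j,l)=\mu(i,j+1,l)/\mu(i,j,l+1)$ does not depend on $i$. By symmetry, $\mu(i+1,j,l)/\mu(i,j,l+1)=r(i,l)$. Computing $\mu(i+1,j+1,l)/\mu(i,j,l+2)$ in two ways gives

$$
r(j,l)\,r(i,l+1)=r(i,l)\,r(j,l+1).
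$$

Hence $r(j,l)=\lambda_j/\beta_l$ for positive sequences $(\lambda_j)$ and $(\beta_l)$. Using $z_0+z_1+z_2=1$, we find that

$$
\frac{\big(\mu(i+1,j,l),\ \mu(i,j+1,l),\ \mu(i,j,l+1)\big)}{\mu(i,j,l)}=\frac{(\lambda_i,\ \lambda_j,\ \beta_l)}{\lambda_i+\lambda_j+\beta_l}.
$$

The first ratio equals $A(i+1,j+l)/A(i,j+l)$, so $\lambda_j+\beta_l$ depends only on $j+l$. The two sequences are thus arithmetic, with a common nonnegative difference.

If the difference is zero, the moments are those of a point mass, and by (S9) $M_1$ is a point mass too. Otherwise we may normalize so that $\lambda_j=j-\alpha$ and $\beta_l=l+\beta$, with $\alpha<1$ and $\beta>0$. The finite measure $z_1z_2M_2$ then has the moments of a multiple of the Dirichlet$(1-\alpha,1-\alpha,\beta)$ law. Hence $M_2$ has density proportional to

$$
z_1^{-1-\alpha}(1-z_1)^{\beta-\alpha-1}\cdot b^{-1-\alpha}(1-b)^{\beta-1}.
$$

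If $\kappa>0$, (S9) identifies $M_1$ with the image of the first factor under $\kappa v=z_1/(1-z_1)$. This is (S8) with $\theta=\kappa(\beta-2\alpha)$. If $\kappa<0$, it identifies $M_1$ with the image of the second factor under $|\kappa|v=b$. This is (S8) with $\theta=|\kappa|(\beta-1)$. ∎

Under (S8), the substitution $w=\{1+\kappa T(\xi)\}v$ and identity (3) turn the case $k=1$ of (S6) into

$$
\mathbb E\sum_j\varphi(w_j,\xi-\delta_{w_j})=\iint\varphi(w,\xi)\,f\{T(\xi)+w\}\,\rho(dw)\,Q(d\xi), \tag{S10}
$$

with $\rho=\rho_\alpha$, $f=\psi^\theta\mathbf 1_{[0,c_\kappa)}$ and some $\sigma$-finite $Q$. When $\kappa=0$, (S6) is already of this form, with $\rho=M_1$ and $f=1$.

The last lemma solves (S10). For constant $f$ it is essentially the characterization of mixed Poisson and mixed binomial processes in Kallenberg (1973). Let $N_\varepsilon$ be the number of points of $\xi$ above $\varepsilon$, let $\xi_\varepsilon$ be the restriction of $\xi$ to $(0,\varepsilon]$, and let $\rho_\varepsilon$ be the restriction of $\rho$ to $(\varepsilon,\infty)$.

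**Lemma S4.** *Suppose that* (S10) *holds, where $\rho$ and $Q$ are $\sigma$-finite and $f$ is continuous and positive on $[0,c)$ and zero elsewhere, for some $c\le\infty$.*

*(a) Let $\varepsilon\ge0$. Given $\xi_\varepsilon$ and $N_\varepsilon=m<\infty$, the randomly ordered points above $\varepsilon$ have law proportional to $f\{T(\xi_\varepsilon)+x_1+\dots+x_m\}\,\rho_\varepsilon^{\otimes m}(dx)$.*

*(b) If $N=\infty$ almost surely and $\int(1\wedge w)\rho(dw)<\infty$, then the law of $\xi$ is $f(T)\int\mathrm{PP}(\gamma\rho)\,\pi(d\gamma)$ for a measure $\pi$ on $(0,\infty)$. Here $\mathrm{PP}$ denotes the Poisson law.*

*Proof.* (a) By (S10), the conditional law of each $x_i$, given $\xi_\varepsilon$ and the other coordinates, is proportional to $f(T)\rho_\varepsilon(dx_i)$. Conditioning on one coordinate after another shows that the joint law is absolutely continuous with respect to $\rho_\varepsilon^{\otimes m}$. Write its density on $D=\{x:T<c\}$ as $f(T)q(x)$.

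Almost everywhere, $q$ is unchanged when one coordinate is replaced and the point stays in $D$. The set $D$ is stable under decreasing coordinates. Passing from $x$ to the coordinatewise minimum $x\wedge x'$ and then to $x'$, one coordinate at a time, gives $q(x)=q(x')$ for almost all $x,x'\in D$.

(b) Reweight the law of $\xi$ by the bounded positive factor $\min\{1,1/f(T)\}\min\{1,c-T\}$ and normalize. This multiplies $f$ by the same factor, so we may assume that $f\le1$ and that $f$ is continuous on $[0,\infty)$.

Let $\mathcal S_\varepsilon$ be generated by $(N_\varepsilon,\xi_\varepsilon)$. Along a fixed sequence $\varepsilon\downarrow0$, these $\sigma$-fields decrease to a limit $\mathcal S$. Put $\gamma_\varepsilon=N_\varepsilon/\rho(\varepsilon,\infty)$ and $\gamma=\limsup\gamma_\varepsilon$.

We first show that $\gamma<\infty$. Fix $0<\ell<\ell'<c$. The points of $\xi$ accumulate at $0$, so by (S10) there is an interval $I=(\eta,\ell'-\ell]$ with $\eta>0$ and $\rho(I)>0$. For $\varepsilon<\eta$, part (a) gives

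$$
\frac{\ell'}\eta\ \ge\ \mathbb E[\xi(I)\mathbf 1\{T\le\ell'\}\mid\mathcal S_\varepsilon]\ \ge\ \gamma_\varepsilon\,\rho(I)\,\Big(\min_{[0,\ell']}f\Big)\,\mathbb P(T\le\ell\mid\mathcal S_\varepsilon).
$$

For the second inequality, write the expectation as $N_\varepsilon\,\mathbb P(x_1\in I,\ T\le\ell'\mid\mathcal S_\varepsilon)$, restrict to $\{T-x_1\le\ell\}$, and integrate over $x_1$. Then compare with the integral defining $\mathbb P(T\le\ell\mid\mathcal S_\varepsilon)$, using $f\le1$.

By reverse martingale convergence, the last factor tends to $\mathbb P(T\le\ell\mid\mathcal S)$. Almost surely this is positive for some rational $\ell<c$, so $\gamma<\infty$. Since $N_\varepsilon\to\infty$, the measure $\rho$ is infinite.

Now fix an outcome and pass to a subsequence along which $\gamma_\varepsilon\to\gamma$. Consider $N_\varepsilon$ independent points from $\rho_\varepsilon/\rho(\varepsilon,\infty)$. For any function $g$ with $0\le g(w)\le Cw$, their Laplace functional satisfies

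$$
\Big\{1-\frac{\int(1-e^{-g})\,d\rho_\varepsilon}{\rho(\varepsilon,\infty)}\Big\}^{N_\varepsilon}\longrightarrow\exp\Big\{-\gamma\int(1-e^{-g})\,d\rho\Big\}.
$$

Hence $(\sum_ig(x_i),\sum_ix_i)$ converges in law to the corresponding pair under $\mathrm{PP}(\gamma\rho)$. Also $T(\xi_\varepsilon)\to0$. The function $f$ is bounded and continuous, and $f(T)$ has positive mean under $\mathrm{PP}(\gamma\rho)$, because $T$ is arbitrarily small with positive probability.

Apply (a) and reverse martingale convergence to $e^{-\sum_jg(w_j)}$, for a countable determining family of compactly supported $g$. It follows that the law of $\xi$ given $\mathcal S$ is $\mathrm{PP}(\gamma\rho)$ tilted by $f(T)$. Finally, $\gamma>0$ because $N=\infty$. ∎

## S4 Proofs of Section 3

### S4.1 Proof of Theorem 1: necessity

Assume (S). By Proposition S1, $G$ has the form (2), and so (S6) holds.

**Case $\mathbb P(T<c_\kappa)>0$.** By (S6),

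$$
\int(1-\psi)\,dM_1\int\psi(T)\,dQ_1=\mathbb P(|Z_1|=1)\in(0,1].
$$

Both integrals are therefore finite. On the other hand, the total mass of $M_1$ multiplied by $\int\psi(T)\,dQ_1$ equals $\mathbb E\sum_j\psi(T-w_j)$. This is infinite, since $\psi(T)>0$ with positive probability and $N=\infty$. Thus $M_1$ is an infinite measure.

If $\kappa=0$, Lemma S4(b) with $\rho=M_1$ and $f=1$ gives (i).

If $\kappa\ne0$, Lemma S3 gives (S8), and the two properties of $M_1$ just obtained force $\alpha\ge0$. Absorbing $e^{-T}$ into $Q$, we can write (S10) with $\rho(dw)=e^{-w}\rho_\alpha(dw)$ and $f(t)=e^t\psi(t)^\theta\mathbf 1\{t<c_\kappa\}$. Lemma S4(b) then gives (5).

**Case $\kappa=-1/d$ and $T=d$ almost surely.** Now $G(z)=z^d$ and $v^a=d\,(p_{a_1},\dots,p_{a_k})/p(a)$, while $p(a)=1-T^a/d$ is a function of $\xi^a$. Consider the partition probability function

$$
\mathsf p(n_1,\dots,n_k)=\mathbb E\sum_a\prod_lp_{a_l}^{n_l}>0 .
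$$

By (S6) for pairs, it is the product of $\int v_1^{n_1}v_2^{n_2}dM_2$ and a function of $(n_1+n_2,n_3,\dots,n_k)$. Hence the ratio

$$
r(n_1,n_2)=\frac{\mathsf p(n_1+1,n_2,n_3,\dots,n_k)}{\mathsf p(n_1,n_2+1,n_3,\dots,n_k)}
$$

depends on neither $k$ nor $n_3,\dots,n_k$. Symmetry with $k=3$ gives $r(i,j)r(j,l)=r(i,l)$, so $r(i,j)=\lambda_i/\lambda_j$ for a positive sequence $(\lambda_i)$.

Any two compositions of $n$ into $k$ parts are linked by moving one unit at a time. Therefore $\mathsf p$ is the product of a function of $(n,k)$ and $\prod_lW_{n_l}$, where $W_m=\lambda_1\cdots\lambda_{m-1}$. By Gnedin and Pitman (2005, Lemma 2 and Theorem 12), a partition of this form has a parameter $\alpha\in[-\infty,1]$. It has finitely many blocks if $\alpha<0$, apart from the singleton partition, and only singletons if $\alpha=1$. Since $N=\infty$ and $\sum_jp_j=1$, we obtain (iii). ∎

### S4.2 Proof of Theorem 1: sufficiency, and proof of Theorem 2

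The multivariate Mecke formula states that, for a Poisson process with intensity $\gamma\rho$,

$$
\mathbb E\sum_a\varphi(w_{a_1},\dots,w_{a_k},\xi^a)=\gamma^k\,\mathbb E\int\varphi(w,\xi)\,\rho^{\otimes k}(dw).
$$

In case (i), averaging over $\gamma$ gives (S6).

The same formula holds under $\mathcal L_\gamma$ with $\rho=\rho_\alpha$. In case (ii), apply it and substitute $w=(1+\kappa T)v$, where $T$ is the sum of the remaining points. The substitution contributes the factor $(1+\kappa T)^{-\alpha k}=\psi(T)^{\kappa\alpha k}$. By (3), we obtain (S6) with

$$
\begin{aligned}
M_k(dv)&=\psi(v_1+\dots+v_k)^\theta\,\mathbf 1\{v_1+\dots+v_k<c_\kappa\}\,\rho_\alpha^{\otimes k}(dv),\\
Q_k(d\xi)&=\psi(T)^{\theta+\kappa\alpha k}\,\mathbf 1\{T<c_\kappa\}\int\gamma^k\mathcal L_\gamma(d\xi)\,\pi(d\gamma).
\end{aligned}
$$

Lemma S2 gives (S) in both cases. Formula (S7), with $\gamma$ carried along, is Theorem 2. When $k=0$, the theorem follows directly from the likelihood $\psi(T)^n$.

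In case (iii), $F_n$ is a function of the partition of the first $nd$ specimens, which has $K_n$ blocks. For a Gibbs-type partition, the conditional law of the number of blocks added by the next $d$ specimens depends only on $nd$ and $K_n$ (Lijoi et al., 2007, Proposition 1). This gives (S). ∎

### S4.3 Proof of Corollary 1

A mixed Poisson law determines its mixing distribution and has unbounded support. It is thus of the form (2) only for constant or gamma effort. The second claim holds because $\kappa$ is nonrandom in Theorem 1. For the third, $T$ is nondegenerate in cases (i) and (ii), so a nonrandom $G$ must fall under case (iii). ∎

### S4.4 Proof of Proposition 1

Given $\gamma$, the law of $\xi$ is absolutely continuous with respect to the Poisson law with intensity $\gamma e^{-w}\rho_\alpha(dw)$. By the strong law for Poisson processes, as $x\downarrow0$ the count $\#\{j:p_j>x\}$ is asymptotic to $\gamma(Tx)^{-\alpha}/\{\alpha\Gamma(1-\alpha)\}$ if $\alpha>0$, and to $\gamma\log(1/x)$ if $\alpha=0$.

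We use the strong law of Karlin (1967); see also Gnedin et al. (2007). If this count is asymptotic to $Cx^{-\alpha}$ with $\alpha\in(0,1)$, the number of distinct values in $M$ draws from $p$ is almost surely asymptotic to $C\Gamma(1-\alpha)M^\alpha$. If it is asymptotic to $C\log(1/x)$, that number is asymptotic to $C\log M$. The first $n$ units contain $M\sim nT$ specimens, and the result follows. ∎

## S5 Proofs of Sections 4 and 5

### S5.1 Proof of Theorem 3

Write $s=s_{n,k}$ and $r=m/\kappa$. By Theorem 2, the posterior tilt is

$$
(1+\kappa T)^{-s}\ \propto\ \int_0^\infty x^{s-1}e^{-x/\kappa}e^{-xT}\,dx .
$$

We treat $x$ as a latent variable, as in James et al. (2009). By (4), the posterior law of $(\gamma,x)$ is

$$
V_{n,k}^{-1}\,\kappa^{-n/\kappa}\,\gamma^kx^{s-1}e^{-x/\kappa-\gamma\phi(x)}\,dx\,\pi(d\gamma). \tag{S11}
$$

Given $(\gamma,x)$, the unseen weights form a Poisson process with intensity $\gamma e^{-xw}\rho_\alpha(dw)$. The total effort of the next $m$ units is an independent variable $E\sim\mathrm{Gamma}(r,1/\kappa)$. A feature of weight $w$ is discovered with probability $1-e^{-Ew}$, so

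$$
K_m^{(n)}\mid\gamma,x,E\ \sim\ \mathrm{Poisson}\big(\gamma\{\phi(x+E)-\phi(x)\}\big). \tag{S12}
$$

Integrate the probability of $y$ in (S12), using the variables $x'=x+E$ and $b=x/x'$. The Jacobian is $x'$, and $\phi(x')-\phi(x)=-x'^{\alpha}\phi(b)$. The resulting power of $x'$ is $s+r+\alpha y-1=s_{n+m,k+y}-1$. Together with the factor $\kappa^{-n/\kappa-r}$, the integral over $(\gamma,x')$ equals $V_{n+m,k+y}$. The remaining integral over $b$ is the one in the statement. ∎

### S5.2 Proof of Proposition 2

In case (i), the density (S11) is proportional to $\gamma^{\nu+k-1}x^{s-1}e^{-x/\kappa-\gamma x^\alpha/\alpha}$. Hence $H=\gamma x^\alpha/\alpha\sim\mathrm{Gamma}(\nu+k,1)$ is independent of $x\sim\mathrm{Gamma}(b_n,1/\kappa)$. The variable $B=x/(x+E)$ has the stated beta law, and the Poisson mean in (S12) equals $H(B^{-\alpha}-1)$. Integrating out $H$ gives the negative binomial law. The $\alpha$-diversity is $\gamma/\alpha=Hx^{-\alpha}$.

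In case (ii), $x\sim\mathrm{Gamma}(s-\gamma,1/\kappa)$, and the Poisson mean is $-\gamma\log B$. ∎

### S5.3 Proof of Theorem 4

Assume (S). By (A1), $\psi$ is positive and analytic on $(0,c)$, with $\psi'<0$. Take a pair $a$ with weights $w_1,w_2$, and let $t$ be the sum of the other weights. Then $t$ is determined by $R_a(0)=\psi(t)$. The table of the pair determines

$$
e=1-\frac{\psi(t+w_1+w_2)}{\psi(t)},\qquad
\chi=\frac{\psi(t)\{\psi(t)-\psi(t+w_1)-\psi(t+w_2)+\psi(t+w_1+w_2)\}}{\{\psi(t)-\psi(t+w_1)\}\{\psi(t)-\psi(t+w_2)\}} .
$$

For fixed $t>0$, if $e\to0$ then $w_1+w_2\to0$, and so $\chi\to\psi(t)\psi''(t)/\psi'(t)^2$.

By (S1) and Fubini's theorem, for $Q_2$-almost every $t$, $M_2$-almost every table admits this representation with that value of $t$. By (A2), $M_2(e<\eta)>0$ for every $\eta>0$. Hence the limit $\psi\psi''/\psi'^2$ takes one value, say $1+\kappa$, at $Q_2$-almost every $t>0$. Since $m\ge3$ in (A2), there are uncountably many such $t$. By analyticity, $\psi\psi''=(1+\kappa)\psi'^2$ on $(0,c)$. The conditions $\psi(0)=1$ and $\psi'(0+)=-1$ give $\psi=\psi_\kappa$, and $\kappa\in\mathcal K$ as at the end of Section S2.

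If $\kappa=0$, Lemma S4(a) with $\varepsilon=0$ shows that, given $N$, the weights have law proportional to $M_1^{\otimes N}$. This is (i).

If $\kappa\ne0$, (A2) excludes the degenerate alternative in Lemma S3. Lemma S4(a) with $\varepsilon=0$ then gives the density in (ii), and its integrability near the origin forces $\alpha<0$.

Conversely, (S6) is immediate in case (i). In case (ii) it follows from the substitution of Section S4.2, applied on each event $\{N=m\}$, because the resulting $M_k$ does not depend on $m$. ∎

### S5.4 Proof of Proposition 3

For $\alpha<0$, Dirichlet's integral gives

$$
J_j(s):=\int_{(0,\infty)^j}(1+\kappa T)^{-s}\prod_{i\le j}w_i^{-1-\alpha}\,dw=\{\kappa^\alpha\Gamma(-\alpha)\}^j\,\frac{\Gamma(s+\alpha j)}{\Gamma(s)}.
$$

For $j\geq1$ it is finite exactly when $s+\alpha j>0$. Taking $s=\theta/\kappa$ gives the bound on $N$. By (S7) and the substitution of Section S4.2,

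$$
\mathbb P(N=m\mid F_n)\ \propto\ \mathbb P(N=m)\,\frac{m!}{(m-k)!}\,\frac{J_{m-k}(s_{n,k})}{J_m(\theta/\kappa)} .
$$

The result follows because $s_{n,k}+\alpha(m-k)=(\theta+n)/\kappa+\alpha m$. ∎
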